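# Which Linear Functionals Admit Dependable Semi-Supervised Inference? A Sharp Boundary under a Sparse Precision Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying, Deng, Ning, Zhao and Zhang (2026) construct a semi-supervised estimator of a regression functional $v^{\mathrm T}\theta^*$ that is asymptotically never less efficient than the debiased lasso. Their guarantee requires $\|v\|_1/\|v\|_2$ to be small. We determine how far this restriction can be relaxed. Let $\theta^*\in\mathbb R^p$ be $s$-sparse, let the precision matrix have at most $d$ nonzero off-diagonal entries per row, and let there be $n$ labeled and $N$ unlabeled observations. For every unit vector $v$ we give an explicit index $\Lambda(v)$ such that uniformly asymptotically normal root-$n$ estimation is possible if and only if $\Lambda(v)\to0$. In that case a polynomial-time estimator, tuned with $s$ and $d$, has asymptotic variance at most the supervised sandwich variance, even under misspecification. When $\Lambda(v)$ stays away from zero, the minimax error is of order $\Lambda(v)/\sqrt n$, with no logarithmic gap. Difficulty is not monotone in the density of $v$: loadings of intermediate density can require polynomially more than $n$ unlabeled observations while sparser and denser ones require none. We assume sub-Gaussian data, nondegenerate noise, bounded row sums of the covariance and precision matrices, polynomial growth of $p\ge n$ and $N$, $s\log p=o(n)$, $s\le p^{1/2-\gamma}$ and $d\le(n+N)^{1/2-\gamma}$ for a fixed $\gamma>0$.

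**Key Words:** Semi-supervised learning, linear functional, minimax lower bound, sparse precision matrix, model misspecification.

## 1 Introduction

### 1.1 Motivation: functionals that involve many coefficients

Many regression targets combine a large number of coefficients. Examples are the total effect of a group of markers and the difference between the fitted values of two patients. Debiasing such a target requires the product of the precision matrix and the loading vector. This product can be dense even when the precision matrix is sparse. It depends only on the covariate distribution, so unlabeled data can help to estimate it.

### 1.2 Our approach: a loading-specific minimax problem in the assumption-lean framework

The data consist of $n$ i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ and $N\ge0$ further independent copies of $X$. Put
$$
\Sigma=E(XX^{\mathrm T}),\qquad \Omega=\Sigma^{-1},\qquad \theta^*=\Omega E(XY).
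$$
The regression function need not be linear. The vector $\theta^*$ has at most $s$ nonzero entries, and each row of $\Omega$ has at most $d$ nonzero off-diagonal entries. We fix a loading $v$, which may vary with $n$, and study all estimators of $v^{\mathrm T}\theta^*$.

Following Ying et al. (2026), we call an asymptotically normal estimator *dependable* if its asymptotic variance is at most $v^{\mathrm T}\Omega K\Omega v$, where $K=E\{XX^{\mathrm T}(Y-X^{\mathrm T}\theta^*)^2\}$. This is the variance of the supervised debiased lasso in the range where that estimator is valid.

### 1.3 Our contributions

We answer the following question: *for a given loading, how many unlabeled observations are necessary and sufficient for dependable inference?*

Section 2.2 defines an explicit quantity $H(v)$ that depends only on $(v,s,d,p)$. Under the assumptions of Section 3.3, the answer is
$$
n+N\gg H(v)^2\log p. \tag{1}
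$$
Theorem 1 shows that when (1) fails, no estimator is uniformly asymptotically normal at the root-$n$ rate, even in Gaussian linear models. Theorem 2 gives an estimator that is dependable when (1) holds and is rate optimal otherwise.

The result shows which part of the restriction in Ying et al. (2026) is intrinsic within our class. If $s\log p=o(\sqrt{n+N})$, no restriction on $v$ is needed. For larger $s$, the first term of their condition is the exact limit for sufficiently sparse loadings. As the loading spreads over more coordinates, the requirement peaks and then decreases.

### 1.4 Relevant literature

Cai and Guo (2017) found the minimax length of confidence intervals for sparse and for very dense loadings. Cai, Cai and Guo (2021) gave inference for arbitrary loadings. The closest lower bounds are those of Xie and Huang (2026), who treat arbitrary loadings in the supervised Gaussian linear model. For a general unknown covariance their bounds agree up to logarithms when $s\lesssim\sqrt n/\log p$, and can differ polynomially for larger $s$. Their classes do not impose row sparsity of $\Omega$ or include unlabeled data.

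For a single coefficient, Javanmard and Montanari (2018) and Bradic, Fan and Zhu (2022) showed that sparsity of $\Omega$ can replace ultra-sparsity of $\theta^*$. The former also point out the use of unlabeled data. Zhu and Bradic (2018) and Bellec and Zhang (2022) allow general contrasts. When $\Sigma$ is unknown, they place conditions on a nuisance direction determined by the contrast. To our knowledge, the optimal rate for an arbitrary loading as a function of $(s,d,n,N)$ has not been determined, even for $N=0$.

Several of our tools are borrowed.

- Random matrices with bounded row and column sums, analyzed one row at a time, appear in Cai and Zhou (2012) and Cai, Liu and Zhou (2016).
- Hiding a location shift by matching characteristic functions follows Cai and Jin (2010) and Kotekal and Gao (2024).
- Thresholds of the form $\sqrt{\log(1+x)}$ come from Collier, Comminges and Tsybakov (2017). Loading-dependent versions appear in Xie and Huang (2025).
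- The estimator uses a CLIME-type pilot (Cai, Liu and Luo, 2011), the debiased precision matrix (Janková and van de Geer, 2015), cross-fitting (Chernozhukov et al., 2018) and a tuned scalar correction (Angelopoulos, Duchi and Zrnic, 2023).

### 1.5 Structure of the paper and notation

**Structure.** Section 2 reviews the existing condition and defines the index. Section 3 gives the estimator and the theorems. Section 4 discusses limitations. Proofs are in the Supplement.

**Notation.** Write $M=n+N$ and $L=\log p$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\max}$ is the largest absolute entry. Absolute values and inequalities of vectors are coordinatewise. The vector $v_I$ keeps the coordinates in $I$ and is padded with zeros when needed. For a random variable, $\|Z\|_{\psi_a}=\sup_{q\ge1}q^{-1/a}\|Z\|_{L_q}$. Soft thresholding at level $\lambda$ is denoted by $\mathcal S_\lambda$. Constants $c,C$ depend only on $C_0$ and $\gamma$ of Section 3.3.

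After rescaling, permuting coordinates and changing signs, we assume throughout that
$$
\|v\|_2=1,\qquad v_1\ge v_2\ge\dots\ge v_p\ge0 .
$$

## 2 Preliminaries

### 2.1 Review of the cone condition

Ying et al. (2026) regress the score $X(Y-X^{\mathrm T}\theta^*)$ on $Xm(X)$ for a working function $m$. They assume that the resulting coefficient matrix $B$ has $s_B$-sparse columns. In its simplified form, their Theorem 1 requires
$$
\|v\|_1\left\{\frac{dL}{\sqrt M}+\frac{(s\vee s_B)L}{\sqrt n}+c_n\sqrt{s_BL}+n^{-\delta/(4+2\delta)}\right\}\to0. \tag{2}
$$
Here $c_n$ is the estimation error of $m$, and the residual has $2+\delta$ moments. Their second estimator needs a consistent estimate of $E(Y\mid X)$ and requires, among other conditions, $\|v\|_1(s\vee d)L/\sqrt M\to0$.

### 2.2 The loading index

Set $k_-=s^2L/d^2$ and $k_+=d^2/L$. For $1\le l\le p$ let
$$
x_l=\max\{k_-/l,\ l/k_+\},\qquad \tau_l=\sqrt{\log(1+x_l)}.
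$$
The sequence $x_l$ decreases until $l=s$ and increases afterwards. Partition the coordinates into
$$
I_1=\{l\le s:x_l\ge1\},\qquad I_2=\{l:k_-<l<k_+\},\qquad I_3=\{l>s:x_l\ge1\}.
$$
With empty sums and maxima equal to zero, define
$$
H(v)=\underbrace{d\sum_{l\in I_1}\tau_lv_l}_{H_1}+\underbrace{s\sqrt L\,\|v_{I_2}\|_2}_{H_2}+\underbrace{sd\max_{l\in I_3}\tau_lv_l}_{H_3},
\qquad \Lambda(v)=H(v)\sqrt{L/M}. \tag{3}
$$

## 3 The Boundary of Dependable Semi-Supervised Inference

### 3.1 Motivation

Let $u=\Omega v$. A cross-fitted one-step estimator has conditional bias $-(\hat u-u)^{\mathrm T}\Sigma(\hat\theta-\theta^*)$. The error $\hat\theta-\theta^*$ may have $s$ entries of size $\sqrt{L/n}$ at unknown positions. What matters is therefore the total error of $\hat u$ on $s$ unknown rows of $\Omega$.

Three constraints limit that error, and they produce the three terms of (3).

1. Each coordinate of $v$ is linked to at most $d$ of these rows.
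2. A row that is strongly aligned with $v$ can be detected.
3. Each row is linked to at most $d$ coordinates of $v$.

The lower bound constructs rows that saturate these constraints. The estimator exploits each constraint on the corresponding part of $v$.

### 3.2 An estimator that attains the boundary

All tuning constants below are sufficiently large, depend only on $(C_0,\gamma)$, and are fixed in their order of appearance.

Assume that $n$ and $N$ are even, discarding an observation if necessary. Split both samples into two equal folds. One fold is used for training and the other for evaluation, and the roles are then exchanged. Divide the labeled and unlabeled training data evenly into a *pilot part* and a *refinement part*.

**Step 1: pilot.** Let $\hat\Sigma$ be the second moment matrix of the pilot covariates. By linear programming, find a symmetric $\check\Omega$ with
$$
\|\check\Omega\|_\infty\le C_0,\qquad \|\hat\Sigma\check\Omega-I\|_{\max}\le C\sqrt{L/M}.
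$$
Take $\check\Omega=0$ if none exists. Soft-threshold its entries at $C'\sqrt{L/M}$ to obtain $\hat\Omega$.

**Step 2: a linear solver.** Given $\bar n$ refinement observations $(X,\zeta)$ and a scale $\sigma_0$, we solve $\Sigma w=E\zeta$ approximately. Form disjoint batches of sizes $n_t=2^t\lceil L\rceil$ for $t=1,\dots,t_*$, with $t_*$ maximal. Let $\mathbb E_t$ denote the average over batch $t$. Starting from $w_0=0$, compute
$$
w_t=\mathcal S_{\lambda_t}\big\{w_{t-1}+\hat\Omega\,\mathbb E_t(\zeta-XX^{\mathrm T}w_{t-1})\big\},\qquad \lambda_t=C\sigma_0\sqrt{L/n_t}, \tag{4}
$$
and return $w_{t_*}$. Let $\hat\theta$ be the output on the labeled refinement data with $\zeta=XY$ and $\sigma_0=C$.

**Step 3: the middle of the loading.** Put $v^\circ=v$ if $sL^2\le\sqrt M$, and $v^\circ=v_{I_2}$ otherwise. Run (4) on all refinement covariates with $\zeta=v^\circ-XX^{\mathrm T}\hat\Omega v^\circ$ and $\sigma_0=C\|v^\circ\|_2$. Add the output to $\hat\Omega v^\circ$ and call the result $u^\circ$.

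**Step 4: the two ends of the loading.** Put $v^\bullet=v-v^\circ$, and set $u^\bullet=0$ if $v^\bullet=0$. Otherwise let $\tilde\Sigma$ be the second moment matrix of the $\bar n\asymp M$ refinement covariates, and let $\tilde\Omega=2\hat\Omega-\hat\Omega\tilde\Sigma\hat\Omega$.

Fix a smooth function $\chi_0$ that vanishes on $(-\infty,0]$, has $0\le\chi_0'\le1$, and has $\chi_0'=1$ on $[1,\infty)$. With a tuning constant $\kappa$, put $\chi_l(y)=\operatorname{sign}(y)\chi_0(|y|-\kappa\tau_l)$ and
$$
\tilde u_j=\bar n^{-1/2}\sum_lv_l^\bullet\,\chi_l(\sqrt{\bar n}\,\tilde\Omega_{jl}),\qquad
u^\bullet=\hat\Omega v^\bullet+\mathcal S_\lambda(\tilde u-\hat\Omega v^\bullet),\qquad \lambda=\frac{CH(v)}{s\sqrt M}. \tag{5}
$$
Set $\hat u=u^\circ+u^\bullet$.

**Step 5: evaluation.** Let $\hat m$ be a working function fitted on the training fold. Define
$$
\hat U=\hat u^{\mathrm T}X(Y-X^{\mathrm T}\hat\theta),\qquad \hat G=\hat u^{\mathrm T}X\,\hat m(X).
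$$
In the evaluation fold, let $\mathbb E^*$ average over the labeled observations and let $\mathbb E$ average over all covariates. Let $\hat c$ be the least squares slope of $\hat U$ on $\hat G$ in its labeled part. Compute
$$
v^{\mathrm T}\hat\theta+\mathbb E^*\hat U-\hat c\,(\mathbb E^*-\mathbb E)\hat G .
$$
The estimator $\hat T$ is the average of this quantity over the two choices of evaluation fold. Apart from fitting $\hat m$, it is computed in polynomial time.

### 3.3 Theory

Fix $C_0\ge2$ and $\gamma\in(0,1/2)$.

**Assumption 1.** The law of $(X,Y)$ belongs to the class $\mathcal P(s,d)$ defined by the following conditions.

- (A1) $X$ and $Y$ are centered, $\|a^{\mathrm T}X\|_{\psi_2}\le C_0\|a\|_2$ for all $a$, $\|Y\|_{\psi_2}\le C_0$, and $\operatorname{Var}(Y\mid X)\ge1/C_0$.
- (A2) $\|\Sigma\|_\infty\le C_0$ and $\|\Omega\|_\infty\le C_0$.
- (A3) $\|\theta^*\|_0\le s$, and each row of $\Omega$ has at most $d$ nonzero off-diagonal entries.

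**Assumption 2.** The integers $p,N,s,d$ satisfy
$$
n\le p,\qquad p+N\le n^{1/\gamma},\qquad 2\le s\le p^{1/2-\gamma},\qquad sL=o(n),\qquad 1\le d\le M^{1/2-\gamma}.
$$

**Theorem 1 (Lower bound).** *Suppose that Assumption 2 holds and $\liminf\Lambda(v)>0$.*

*(a) There is a constant $c>0$, depending only on $\gamma$, such that*
$$
\liminf_{n\to\infty}\ \inf_T\ \sup_{P\in\mathcal P(s,d)}P\big\{|T-v^{\mathrm T}\theta^*|\ge c\Lambda(v)/\sqrt n\big\}\ge\tfrac13 .
$$
*The infimum is over all estimators based on both samples.*

*(b) There is no estimator $T$ for which $\sqrt n(T-v^{\mathrm T}\theta^*)/\sigma_n(P)$ converges to $\mathcal N(0,1)$ uniformly over $\mathcal P(s,d)$, with $\sigma_n(P)$ bounded away from zero and infinity.*

*Both statements remain true for the subclass in which $X$ is Gaussian and $Y=X^{\mathrm T}\theta^*+\varepsilon$ with independent $\varepsilon\sim\mathcal N(0,1)$.*

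In this subclass $B=0$ for every working function. Thus no sparsity assumption on $B$ can remove the obstruction.

For the upper bound, write $U=u^{\mathrm T}X(Y-X^{\mathrm T}\theta^*)$ and $G=u^{\mathrm T}Xm(X)$.

**Assumption 3.** For some function $m$ we have $|m|,|\hat m|\le C_0$, $\|\hat m-m\|_{L_2(P)}=o_p(1)$, and $\operatorname{Var}(G)\ge1/C_0$.

The function $m$ need not resemble the regression function. The choice $\hat m=m\equiv1$ always satisfies Assumption 3.

**Theorem 2 (Upper bound).** *Along any sequence of laws satisfying Assumptions 1–3,*
$$
\hat T-v^{\mathrm T}\theta^*=\frac1n\sum_{i=1}^nU_i-c^*\Big(\frac1n\sum_{i=1}^nG_i-\frac1M\sum_{i=1}^MG_i\Big)+O_p\Big(\frac{\Lambda(v)}{\sqrt n}\Big)+o_p(n^{-1/2}), \tag{6}
$$
*where $c^*=\operatorname{Cov}(U,G)/\operatorname{Var}(G)$. In particular, the error is $O_p[\{1+\Lambda(v)\}/\sqrt n]$. If $\Lambda(v)\to0$, then $\sqrt n(\hat T-v^{\mathrm T}\theta^*)/\sqrt V\to\mathcal N(0,1)$, where*
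$$
V=v^{\mathrm T}\Omega K\Omega v-\frac NM\,\frac{\operatorname{Cov}(U,G)^2}{\operatorname{Var}(G)}\ \le\ v^{\mathrm T}\Omega K\Omega v .
$$

Applying Theorem 1 along subsequences and Theorem 2 with $m\equiv1$ gives the boundary.

**Corollary 1.** *Under Assumption 2, root-$n$ estimation of $v^{\mathrm T}\theta^*$ is possible uniformly over $\mathcal P(s,d)$ if and only if $\Lambda(v)=O(1)$. Uniformly asymptotically normal root-$n$ estimation is possible if and only if $\Lambda(v)\to0$, and the estimator can then be chosen dependable.*

**Remark 1 (Comparison with the cone).** Section S.4 shows that
$$
\Lambda(v)\le C\min\{s,\ d\|v\|_1\}\,L/\sqrt M. \tag{7}
$$
Hence every loading is allowed when $sL=o(\sqrt M)$. For any $s$ permitted by Assumption 2, the first term of (2) alone gives a sufficient condition.

Conversely, suppose that $\|v\|_0\le\min\{s,\ p^{-\gamma}s^2/d^2\}$. The support of $v$ then lies in $I_1$, and $\tau_l\asymp\sqrt L$ on it. Therefore $\Lambda(v)\asymp\|v\|_1dL/\sqrt M$. For these loadings the first term of (2) is necessary, including its logarithm.

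**Remark 2 (Difficulty rises and then falls).** Let $d\le s$, and let $v$ have $k$ equal nonzero entries. Section S.4 shows that
$$
\Lambda(v)\asymp\frac{sL}{\sqrt M}\sqrt{\frac{\log(1+x_k)}{x_k}} . \tag{8}
$$
The right side increases until $k=s$ and then decreases.

For example, take $p=n^2$, $s\asymp n^{0.9}$, $d\asymp n^{0.2}$ and $k\asymp n^a$. Corollary 1 gives the following necessary and sufficient conditions for dependable inference.

| Size of the loading | Unlabeled sample |
|---|---|
| $0\le a<0.6$ | none needed |
| $0.6\le a\le0.9$ | $N\gg n^{0.4+a}\log^2n$ |
| $0.9\le a\le1.2$ | $N\gg n^{2.2-a}\log^2n$ |
| $1.2<a\le2$ | none needed |

The last row is not explained by the usual plug-in bound $\|v\|_\infty s\sqrt{L/n}$, which reaches $n^{-1/2}$ only for $a>1.8$.

**Remark 3 (Loadings denser than the coefficient vector).** For $N=0$ and an equal-entry loading with $s<k<d^2/L$, formula (8) gives $\Lambda(v)/\sqrt n\asymp sL/n$. The corresponding term in the lower bound of Xie and Huang (2026, Theorem 1) is smaller by the factor $\sqrt{s/k}$. The obstacle is that the natural alternative changes all $k$ coefficients in the support of $v$, so it is not $s$-sparse. Lemma S.1 replaces this dense change by a sparse random one that is statistically indistinguishable from it.

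### 3.4 Variance estimation

In the labeled part of each evaluation fold, compute
$$
\widehat{\operatorname{Var}}(\hat U)-(N/M)\,\widehat{\operatorname{Cov}}(\hat U,\hat G)^2/\widehat{\operatorname{Var}}(\hat G).
$$
Let $\hat V$ be the average of the two values.

**Proposition 1.** *Under Assumptions 1–3, $\hat V/V\to1$ in probability. If also $\Lambda(v)\to0$, the interval $\hat T\pm z\sqrt{\hat V/n}$ has asymptotic coverage $2\Phi(z)-1$ for each fixed $z>0$.*

## 4 Discussion

Over $\mathcal P(s,d)$ and under Assumption 2, dependability does not shrink the set of loadings that admit asymptotically normal inference. That set is determined by (3).

The result has several limits.

- The upper bound assumes a sub-Gaussian response and bounded $\|\Sigma\|_\infty$, which Ying et al. (2026) do not. The lower bound extends to every larger class, but need not be sharp there.
- The estimator uses $s$ and $d$. We have not studied adaptation to them.
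- The correction in Step 5 is scalar. Where the theorem of Ying et al. applies, their matrix correction may give a smaller variance.
- When $\Lambda(v)\to0$ we do not claim that $n^{-1/2}$ is the optimal rate. Extremely diffuse loadings can be estimated faster.

# SUPPLEMENT

Throughout, $n$ is large and Assumption 2 holds. Put $\iota=d/\sqrt M$, so that $\iota\le M^{-\gamma}\le p^{-\gamma^2}$. We have $\tau_l\le C\sqrt L$ for all $l$, and $\tau_l\ge\sqrt{\log2}$ on $I_1\cup I_3$.

We call $sL^2>\sqrt M$ the *main regime*. In this regime
$$
M\le p,\qquad d/s\le L^2\iota,\qquad k_+\le sd\le p^{1-2\gamma}. \tag{S.1}
$$

## S.1 Preliminary Lemmas

**Lemma S.1 (Hiding a shift).** *There is an absolute constant $C_1$ with the following property. For $0<\rho\le1$ and $|w|\le\rho/C_1$, there is a probability measure $\nu_{\rho,w}$ with mean zero, variance at most $C_1\rho$, and mass $1-\rho$ at $w$, such that*
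$$
\mathrm{TV}\{\nu_{\rho,w}*\mathcal N(0,\sigma^2),\ \nu_{\rho,0}*\mathcal N(0,\sigma^2)\}\le C_1e^{-\sigma^2/4}\qquad(\sigma\ge1).
$$

*Proof.* Let $\mathcal K$ be a real even Schwartz function whose Fourier transform equals one on $[-1,1]$. Let $g$ be the density proportional to $(1+y^2)^{-2}$. Define
$$
\nu_{\rho,w}=(1-\rho)\delta_w+\big[\rho g(y)+(1-\rho)\{\mathcal K(y)-\mathcal K(y-w)\}\big]\,dy .
$$
For $|w|\le1$ we have $|\mathcal K(y)-\mathcal K(y-w)|\le C|w|g(y)$, so this is a probability measure when $C_1$ is large. Direct integration gives mean zero and variance $\rho\int y^2g$.

Moreover,
$$
\nu_{\rho,w}-\nu_{\rho,0}=(1-\rho)(\delta_w-\delta_0)*(\delta_0-\mathcal K).
$$
The total variation distance is therefore at most $\|f\|_1$, where $f=\varphi_\sigma-\mathcal K*\varphi_\sigma$ and $\varphi_\sigma$ is the normal density. The transform $\hat f(t)=\{1-\hat{\mathcal K}(t)\}e^{-\sigma^2t^2/2}$ vanishes on $[-1,1]$. Cauchy–Schwarz and Plancherel give $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le Ce^{-\sigma^2/4}$. ∎

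**Lemma S.2 (Least favorable weights).** *In the main regime there are a set $I$ with $|I|\le sd$ and numbers $(\pi_l,a_l)_{l\in I}$ such that*
$$
0<\pi_l\le d/s,\qquad 0\le a_l\le C\sqrt L,\qquad \sum_l\pi_l\le d,\qquad \sum_l\pi_l^2e^{a_l^2}\le3L, \tag{S.2}
$$
*and $s\sum_l\pi_la_lv_l\ge cH(v)$.*

*Proof.* Call $s\sum_l\pi_la_lv_l$ the value. It suffices to match each nonzero term of (3) and take the best of the resulting choices.

For $H_1$, take $I=I_1$, $\pi_l=d/s$ and $a_l=\tau_l/\sqrt2$. The last sum in (S.2) is at most $(d/s)^2\sum_{l\le k_-}\sqrt{2k_-/l}\le3L$. The value is $H_1/\sqrt2$.

For $H_3$, let $l_*$ attain the maximum and put $k=\min(l_*,sd)\ge s$. Take $I=\{1,\dots,k\}$, $\pi_l=d/k$ and $a_l=\tau_k$. Since $x_k=Lk/d^2\ge1$, the last sum in (S.2) is at most $2L$. The value is at least $sd\tau_kv_{l_*}$. If $k<l_*$, then $\tau_k^2\ge\log(s/d)\ge cL$ by (S.1). In either case the value is at least $cH_3$.

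For $H_2$, take $I=\{l\in I_2:v_l>0\}$, $a_l=1$ and $\pi_l=\sqrt L\,v_l/\|v_{I_2}\|_2$. Then $\sum\pi_l\le\sqrt{Lk_+}=d$, the last sum equals $eL$, and the value is $H_2$. This choice satisfies (S.2) unless $\pi_l>d/s$ for some $l\in I_2$. In that case $H_2<dk_-v_l\le CH_1$, because $I_1=\{1,\dots,\lfloor k_-\rfloor\}$ and $k_-\ge1$. The first choice then matches $H_2$ as well. ∎

We will use the following property of soft thresholding:
$$
|y-x|\le\lambda\quad\Longrightarrow\quad|\mathcal S_\lambda(y)|\le|x|\ \text{ and }\ |\mathcal S_\lambda(y)-x|\le\min(|x|,2\lambda). \tag{S.3}
$$

**Lemma S.3 (The solver).** *Assume (A1). Let $\hat\Omega$ be fixed, with $\|\hat\Omega\|_\infty\le C_0$ and $\|I-\hat\Omega\Sigma\|_\infty\le1/8$. Suppose that $\Sigma w=E\zeta$, $\|w\|_2\le\sigma_0$, $\max_j\|\zeta_j\|_{\psi_1}\le\sigma_0$, and $cn\le\bar n\le M$. With probability tending to one, the output of (4) satisfies*
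$$
|w_{t_*,j}-w_j|\le\min\{|w_j|,\ C\sigma_0\sqrt{L/\bar n}\}\quad\text{for all }j .
$$

*Proof.* We show by induction that $|w_t|\le|w|$ and $\|w_t-w\|_\infty\le2\lambda_t$. This holds for $t=0$, with $n_0=\lceil L\rceil$.

The argument of $\mathcal S_{\lambda_t}$ in (4) differs from $w$ by
$$
(I-\hat\Omega\Sigma)(w_{t-1}-w)+\hat\Omega(\mathbb E_t-E)(\zeta-XX^{\mathrm T}w_{t-1}).
$$
The first term has sup norm at most $\lambda_{t-1}/4\le\lambda_t/2$. Given the earlier batches, the coordinates of $\zeta-XX^{\mathrm T}w_{t-1}$ have $\psi_1$ norm at most $C\sigma_0$. Since $n_t\ge L$, Bernstein's inequality bounds the second term by $\lambda_t/2$ with probability at least $1-p^{-2}$.

Now (S.3) completes the induction and also gives $|w_t-w|\le|w|$. Finally, $t_*\le CL$ and $n_{t_*}\ge\bar n/4$. ∎

**Lemma S.4 (Thresholded sums with dependent coordinates).** *Let $\xi_1,\dots,\xi_{\bar n}$ be i.i.d. centered vectors of dimension at most $k$, with $\|a^{\mathrm T}\xi_1\|_{\psi_1}\le C\|a\|_2$. Put $g=\bar n^{-1/2}\sum_i\xi_i$. Let $\phi_l$ be odd functions that vanish on $[-\tau,\tau]$ and whose first three derivatives are bounded by $C$. If $k\le p$ and $\max(L,k\tau^2)\le\bar n\le p$, then with probability at least $1-Cp^{-3}$,*
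$$
\Big|\sum_l\phi_l(g_l)\Big|\le C\big(\sqrt{Lk}\,e^{-c\tau^2}+L+L^3k/\sqrt{\bar n}\big).
$$

*Proof.* Let $F(g)=\sum_l\phi_l(g_l)$. An odd function has mean zero under a centered normal law. Lindeberg's replacement argument, applied to each coordinate, therefore gives $|EF(g)|\le Ck/\sqrt{\bar n}$.

Put $g^{(i)}=g-\xi_i/\sqrt{\bar n}$, and let $N_i$ be the number of its coordinates that exceed $\tau$ in absolute value. If $N_i\ge t$, then $a^{\mathrm T}g^{(i)}>\sqrt t\,\tau$ for a vector $a$ with $t$ entries equal to $\pm t^{-1/2}$ and the rest zero. For $t\le k$, Bernstein's inequality and a union bound give
$$
P(N_i\ge t)\le(2ek/t)^te^{-c_1t\tau^2}.
$$
Take $t=\lceil2e^2ke^{-c_1\tau^2}+6L\rceil$. Then $P(N_i\ge t)\le p^{-6}$, which is trivially true if $t>k$.

Let $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$ and $\Gamma_i=E\{\nabla F(g^{(i)})\mid\mathcal F_{i-1}\}$. We have
$$
\|\Gamma_i\|_2\le C\{\sqrt t+\sqrt k\,P(N_i\ge t\mid\mathcal F_{i-1})\}.
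$$
By Markov's inequality, $\max_i\|\Gamma_i\|_2\le C\sqrt t$ outside an event of probability $\bar n\sqrt k\,p^{-6}\le p^{-4}$.

Expand $F(g)$ around $g^{(i)}$. The second-order remainder is at most $C\|\xi_i\|_2^2/\bar n$. The Doob martingale differences of $F(g)$ are thus
$$
\bar n^{-1/2}\xi_i^{\mathrm T}\Gamma_i+R_i,
$$
where the $R_i$ are martingale differences with $\|R_i\|_{L_q}\le Cq^2k/\bar n$.

Burkholder's inequality gives $\|\sum_iR_i\|_{L_q}\le Cq^3k/\sqrt{\bar n}$. Taking $q=3L$ bounds this sum by $CL^3k/\sqrt{\bar n}$ with probability at least $1-p^{-3}$.

In the linear part, replace $\Gamma_i$ by the predictable vector $\Gamma_i1\{\|\Gamma_i\|_2\le C\sqrt t\}$. Bernstein's inequality for conditionally sub-exponential martingale differences bounds the sum by $C\sqrt{tL}$ with probability at least $1-2p^{-3}$. Adding the three bounds proves the lemma. ∎

## S.2 Proof of Theorem 1

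By (7) and $\liminf\Lambda(v)>0$, we are in the main regime. Take $(I,\pi,a)$ from Lemma S.2 and set
$$
J=I^c,\qquad q=\lfloor s/2\rfloor,\qquad \alpha=\gamma/100,\qquad h=\alpha\sqrt{L/n},\qquad d_l=\lceil s\pi_l\rceil\le d .
$$
We construct two priors under which the target is separated but the data have nearly the same law.

### S.2.1 The two priors

Let $A\in\{0,1\}^{q\times I}$ have independent Bernoulli$(\alpha\pi_l)$ entries, conditioned on the event that every row sum is at most $d$ and the sum of column $l$ is at most $d_l$ for every $l$.

Given all other entries, $A_{rl}=1$ has probability $\alpha\pi_l$ if its row and column both have room, and probability zero otherwise. Consequently, for any set $\mathcal E$ of entries,
$$
P(A_{rl}=1\text{ for all }(r,l)\in\mathcal E\mid\text{entries outside }\mathcal E)\le\prod_{(r,l)\in\mathcal E}\alpha\pi_l . \tag{S.4}
$$
By Markov's inequality, the row lacks room with probability at most $\alpha$, and so does the column. Hence
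$$
EA_{rl}\ge(1-2\alpha)\alpha\pi_l . \tag{S.5}
$$

Independently of $A$, draw distinct positions $j_1,\dots,j_q$ uniformly from $J$. Put $\mu_r=(\alpha a_lA_{rl}/\sqrt M)_{l\in I}$ and
$$
\Omega=I_p-\sum_{r=1}^q(e_{j_r}\mu_r^{\mathrm T}+\mu_re_{j_r}^{\mathrm T}).
$$
Each row has at most $d$ nonzero off-diagonal entries, and $\|\Omega-I_p\|_\infty\le C\iota\sqrt L=o(1)$.

Let $X\sim\mathcal N(0,\Omega^{-1})$. Completing the square shows that $X_I$ has precision matrix $\mathrm{Id}-\sum_r\mu_r\mu_r^{\mathrm T}$. It also shows that the variables $\zeta_r=X_{j_r}-\mu_r^{\mathrm T}X_I$ and the unused coordinates in $J$ are independent standard normals, independent of $X_I$.

For signs $\omega\in\{\pm1\}^q$ and a vector $\beta\in\mathbb R^I$, set
$$
Y=\beta^{\mathrm T}X_I+h\sum_r\omega_r\zeta_r+\varepsilon. \tag{S.6}
$$
This is a linear model with
$$
\theta^*_{j_r}=h\omega_r,\qquad \theta_I^*=\beta-w,\qquad w=h\sum_r\omega_r\mu_r,
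$$
and all other coefficients zero.

Put $\varsigma=(16nL)^{-1/2}$ and $\rho_l=d_lL^2/\sqrt M$. Then
$$
\max_l\rho_l\le L^2\iota=o(1),\qquad \sum_l\rho_l\le2sL^2\iota=o(s),\qquad |w_l|/\varsigma\le C\rho_l/\sqrt L .
$$
The prior $\Pi_\pm$ sets every $\omega_r=\pm1$. Given $(A,j_1,\dots,j_q)$, it draws the $\beta_l/\varsigma$ independently from the laws $\nu_{\rho_l,w_l/\varsigma}$ of Lemma S.1.

The expected number of nonzero entries of $\theta_I^*$ is $o(s)$. Also $E\|\beta\|_2^2=o(1)$, $qh^2=o(1)$, and $\|w\|_2\le\|\Omega-I_p\|_\infty h\sqrt q=o(1)$. Thus $\|\theta^*\|_2=o_p(1)$, and each prior gives probability $1-o(1)$ to the Gaussian subclass of $\mathcal P(s,d)$.

### S.2.2 Separation of the target

Let $\Xi=\sum_{r,l}A_{rl}a_lv_l\ge0$. Under $\Pi_\pm$,
$$
v^{\mathrm T}\theta^*=\mp\alpha^2\Xi\sqrt{\frac L{nM}}+v_I^{\mathrm T}\beta\pm h\sum_rv_{j_r}.
$$
The second term has mean zero and variance $o(1/n)$. The absolute value of the third has expectation at most $hq/\sqrt{|J|}=o(n^{-1/2})$. Therefore
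$$
\sqrt n\,v^{\mathrm T}\theta^*=\mp\alpha^2\Xi\sqrt{L/M}+o_p(1). \tag{S.7}
$$

Put $\bar\Xi=\alpha q\sum_l\pi_la_lv_l\ge cH(v)$. From (S.4) and (S.5),
$$
E\Xi\ge(1-2\alpha)\bar\Xi,\qquad E\Xi^2\le\bar\Xi^2+C\sqrt L\,\bar\Xi .
$$
Since $H(v)=\Lambda(v)\sqrt{M/L}\gg\sqrt L$, it follows that $E(\Xi-\bar\Xi)^2\le\{4\alpha+o(1)\}\bar\Xi^2$. Hence
$$
P(\Xi\ge\bar\Xi/2)\ge1-16\alpha-o(1)\ge0.9 . \tag{S.8}
$$

### S.2.3 Indistinguishability

Let $P_\pm$ be the marginal laws of the data under $\Pi_\pm$. We prove that
$$
\mathrm{TV}(P_+,P_-)\to0. \tag{S.9}
$$

**Step 1: removing the dependence of $\beta$ on $w$.** Replace $\nu_{\rho_l,w_l/\varsigma}$ by $\nu_{\rho_l,0}$, one coordinate at a time. Condition on $A$, the positions, all covariates and $\beta_{-l}$. By (S.6), a sufficient statistic for $\beta_l/\varsigma$ is that number plus Gaussian noise with variance $(\varsigma^2\sum_{i\le n}X_{il}^2)^{-1}$.

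With probability at least $1-pe^{-cn}$, we have $\sum_{i\le n}X_{il}^2\le2n$ for all $l$. The noise variances are then at least $8L$. By Lemma S.1 each replacement costs at most $Cp^{-2}$ in total variation, so the total cost is $o(1)$.

We may therefore assume that $\beta$ is independent of $A$ and the positions, with a law that does not depend on $\omega$. We now pass from $\omega\equiv1$ to $\omega\equiv-1$ by changing one sign at a time.

**Step 2: overlaps of rows.** Let $A'$ and $A''$ be either two distinct rows of $A$, or two conditionally independent copies of one row given all the others. Expanding the product and using (S.4) and (S.2), we obtain for $0\le t\le1$
$$
E\exp\Big(t\sum_lA'_lA''_la_l^2\Big)\le\prod_l\{1+\pi_l^2(e^{ta_l^2}-1)\}\le p^{3t}. \tag{S.10}
$$
In the second case the bound holds conditionally on the other rows.

Let $\mathcal G$ be the event that $\sum_lA_{rl}A_{r'l}a_l^2\le6L$ for all $r\ne r'$. By (S.10) with $t=1$, we have $P(\mathcal G^c)\le q^2p^{-3}\le p^{-2}$.

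**Step 3: the experiment for one sign.** Fix $r$. Condition on $\beta$ and on the rows and positions with index $r'\ne r$. The position $j_r$ is then uniform on a set $J'$ with $|J'|\ge p/2$, independently of $\mu=\mu_r$. Let $\Pi$ be the conditional law of $\mu$ restricted to $\mathcal G$, without renormalization.

Let $W$ be the matrix with rows $\mu_{r'}^{\mathrm T}$, $r'\ne r$. Its operator norm is $o(1)$. Put $\Sigma_0=(\mathrm{Id}-W^{\mathrm T}W)^{-1}$.

The variables $\zeta_{r'}$ are now observable. Apart from them, the data are equivalent to the observations of
$$
\tilde X=\Sigma_0^{-1/2}X_I,\qquad X_{J'},\qquad \tilde Y=\frac{h\omega_r\zeta_r+\varepsilon}{\sqrt{1+h^2}},
$$
where $\tilde Y$ is available only in the labeled sample. The $\zeta_{r'}$ are standard normal and independent of these variables, so they can be discarded.

Let $P_0$ be the law under which all the displayed variables are independent standard normals. Let $f_{\mu,j}$ be the likelihood ratio of the whole sample with respect to $P_0$, given $\mu$ and $j_r=j$. It depends only on the observations of $(\tilde X,X_j,\tilde Y)$.

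Write $z=\Sigma_0^{1/2}\mu$, $b_z=(1-\|z\|_2^2)^{-1}$ and $h'=h/\sqrt{1+h^2}$. The covariance of $(\tilde X,X_j,\tilde Y)$ is $\mathrm{Id}+D_\mu$, where
$$
D_\mu=\begin{pmatrix}b_zzz^{\mathrm T}&b_zz&0\\ b_zz^{\mathrm T}&b_z\|z\|_2^2&\omega_rh'\\ 0&\omega_rh'&0\end{pmatrix}.
$$
For an unlabeled observation, delete the last row and column.

The likelihood ratio $g_\mu$ of the observations of $(\tilde X,\tilde Y)$ alone depends on neither $j$ nor $\omega_r$. Under $P_0$, given those observations, the variables $\int(f_{\mu,j}-g_\mu)\,d\Pi$ for $j\in J'$ are independent and centered. Consequently
$$
\Big\|\frac1{|J'|}\sum_{j\in J'}\int f_{\mu,j}\,d\Pi-\int g_\mu\,d\Pi\Big\|_{L_1(P_0)}^2\le\frac2p\iint E_0(f_{\mu,j}f_{\mu',j})\,d\Pi(\mu)\,d\Pi(\mu'). \tag{S.11}
$$

**Step 4: the second moment.** For one observation, the Gaussian integral in (S.11) equals $\det(\mathrm{Id}-D_\mu D_{\mu'})^{-1/2}$. Expanding its logarithm gives
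$$
-\tfrac12\log\det(\mathrm{Id}-D_\mu D_{\mu'})\le\tfrac12\operatorname{tr}(D_\mu D_{\mu'})+\|D_\mu\|_F^2\|D_{\mu'}\|_F^2 .
$$
Let $z'=\Sigma_0^{1/2}\mu'$. We have $\|z\|_2^2,\|z'\|_2^2\le CdL/M$, and $M(dL/M)^2+nh^4=o(1)$. Summing over the $n$ labeled and $N$ unlabeled observations therefore yields
$$
\log E_0(f_{\mu,j}f_{\mu',j})\le Mz^{\mathrm T}z'+nh^2+o(1).
$$

Next,
$$
z^{\mathrm T}z'=\mu^{\mathrm T}\mu'+(W\mu)^{\mathrm T}(\mathrm{Id}-WW^{\mathrm T})^{-1}W\mu' .
$$
On $\mathcal G$, all entries of $W\mu$ and $W\mu'$ lie in $[0,6L/M]$. The second term thus contributes at most $CsL^2/M=o(L)$ to $Mz^{\mathrm T}z'$.

The quantity $M\mu^{\mathrm T}\mu'$ is the exponent in (S.10) with $t=\alpha^2$, and $nh^2=\alpha^2L$. The double integral in (S.11) is therefore at most $p^{4\alpha^2+o(1)}\le p^\gamma$, uniformly in the conditioning.

This bound holds for both values of $\omega_r$, with the same function $\int g_\mu\,d\Pi$. After averaging over the conditioning, one sign change costs at most $Cp^{-(1-\gamma)/2}+2P(\mathcal G^c)$. There are $q\le p^{1/2-\gamma}$ changes, so the total cost is $O(p^{-\gamma/2})$. This proves (S.9).

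### S.2.4 Completion of the proof

By (S.9), for any estimator $T$, one of $P_+(T>0)$ and $P_-(T\le0)$ is at least $1/2-o(1)$. By (S.7) and (S.8), the target is at most $-c\Lambda(v)/\sqrt n$ under $\Pi_+$ and at least $c\Lambda(v)/\sqrt n$ under $\Pi_-$, each with probability at least $0.9-o(1)$. Under one of the priors, the error is therefore at least $c\Lambda(v)/\sqrt n$ with probability at least $0.4-o(1)$. The priors put mass $o(1)$ outside the subclass, so (a) follows.

For (b), suppose that such a $T$ exists. Uniformly over the subclass,
$$
P(T\le0)=\Phi\{-\sqrt n\,v^{\mathrm T}\theta^*/\sigma_n(P)\}+o(1).
$$
Under $\Pi_+$, the argument of $\Phi$ is at least $-o_p(1)$ because $\Xi\ge0$. It exceeds a positive constant with probability at least $0.9-o(1)$. Hence $\liminf P_+(T\le0)>1/2$. In the same way, $\limsup P_-(T\le0)<1/2$. This contradicts (S.9). ∎

## S.3 Proofs of Theorem 2 and Proposition 1

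The bounds in Sections S.3.1–S.3.3 hold with probability tending to one, uniformly over $\mathcal P(s,d)$.

### S.3.1 The pilot and the solver

Bernstein's inequality gives $\|\hat\Sigma-\Sigma\|_{\max}\le C\sqrt{L/M}$, so $\Omega$ is feasible in Step 1. The identity
$$
\check\Omega-\Omega=\Omega\{(\hat\Sigma\check\Omega-I)+(\Sigma-\hat\Sigma)\check\Omega\}
$$
gives $\|\check\Omega-\Omega\|_{\max}\le C\sqrt{L/M}$. By (S.3), $\|\hat\Omega\|_\infty\le C_0$, and the symmetric matrix $\Delta=\hat\Omega-\Omega$ vanishes outside the support of $\Omega$. Thus
$$
\|\Delta\|_{\mathrm{op}}\le\|\Delta\|_\infty\le C\iota\sqrt L=o(1). \tag{S.12}
$$

Condition on the pilot part. Assumptions (A1) and (A2) imply $\|\theta^*\|_2\le C$. By Lemma S.3, $\hat\theta-\theta^*$ is $s$-sparse with entries at most $C\sqrt{L/n}$. With $z=\Sigma(\hat\theta-\theta^*)$, assumption (A2) gives
$$
\|\hat\theta-\theta^*\|_2=o(1),\qquad\|z\|_\infty\le C\sqrt{L/n},\qquad\|z\|_1\le Cs\sqrt{L/n}. \tag{S.13}
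$$

In Step 3 the solution of the linear system is $-\Delta v^\circ$. Lemma S.3 and (S.12) give
$$
\|u^\circ-\Omega v^\circ\|_2=o(1),\qquad\|u^\circ-\Omega v^\circ\|_\infty\le C\|v^\circ\|_2\sqrt{L/M}. \tag{S.14}
$$

### S.3.2 The two ends of the loading

Only the main regime needs consideration here. Write
$$
\tilde\Omega=\Omega-R+Z/\sqrt{\bar n},\qquad R=\Delta\Sigma\Delta,\qquad Z=\sqrt{\bar n}\,\hat\Omega(\Sigma-\tilde\Sigma)\hat\Omega .
$$
Each row of $Z$ is a normalized sum of centered sub-exponential vectors, as in Lemma S.4. Decompose
$$
\tilde u=\Omega v^\bullet+b+\eta,\qquad \eta_j=\bar n^{-1/2}\sum_lv_l^\bullet\chi_l(Z_{jl}).
$$

**The term $b$.** Each $\chi_l$ is 1-Lipschitz and satisfies $|\chi_l(t)-t|\le\kappa\tau_l+1$ for all $t$. Treating the cases $\Omega_{jl}=0$ and $\Omega_{jl}\ne0$ separately gives
$$
|b|\le Qy,\qquad y_l=\tau_lv_l^\bullet,\qquad Q_{jl}=C\big(|R_{jl}|+M^{-1/2}1\{\Omega_{jl}\ne0\}\big).
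$$
The matrix $Q$ is symmetric, with $\|Q\|_\infty\le C(\iota^2L+\iota)\le C\iota$. Consequently
$$
\|Qy_{I_1}\|_1\le\frac{CH_1}{\sqrt M},\qquad\|Qy_{I_3}\|_\infty\le\frac{CH_3}{s\sqrt M},\qquad\|b\|_2\le C\iota\sqrt L=o(1). \tag{S.15}
$$

**The term $\eta$.** We claim that
$$
\|\eta\|_\infty\le CH(v)/(s\sqrt M). \tag{S.16}
$$
Put $\epsilon=\gamma^2/3$. If $x_l>p^\epsilon$, then $\tau_l\ge\sqrt{\epsilon L}$. Since $\|Z\|_{\max}\le C\sqrt L$, these coordinates contribute nothing when $\kappa$ is large.

Divide the remaining coordinates of $I_1$, and separately those of $I_3$, into their intersections with the intervals $[2^i,2^{i+1})$. Consider a nonempty block with smallest index $k$ and $v_k>0$. It has at most $k$ elements, and each satisfies $v_l\le v_k$ and $\tau_l^2\ge\tau_k^2/2$.

Apply Lemma S.4 with $\phi_l=(v_l/v_k)\chi_l$ and $\tau=\kappa\tau_k/\sqrt2$. Its conditions hold by (S.1), because $k\le x_kk_+\le p^\epsilon d^2$ implies $k\tau^2=o(M)$.

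To evaluate the resulting bound, put $t_k=d\min(1,k/s)$. Then $Lk=t_k^2x_k$ and $k/t_k\ge s/d$. For large $\kappa$,
$$
\sqrt{Lk}\,e^{-c\tau^2}\le t_k\sqrt{x_k}\,(1+x_k)^{-3/2}\le t_k/x_k .
$$
By (S.1),
$$
L\le t_kx_kd/s\le t_kx_kL^2\iota,\qquad L^3k/\sqrt{\bar n}\le Ct_kx_kL^2\iota .
$$
Since $x_k^2L^2\iota\le p^{2\epsilon-\gamma^2}L^2\le1$, both are at most $Ct_k/x_k$. The block therefore contributes at most $Cv_kt_k/x_k$ to $\sqrt{\bar n}\,|\eta_j|$. A union bound covers all $p$ rows and $O(L)$ blocks.

For $k\in I_1$ we have $sv_kt_k=dkv_k\le CH_1$. For $k\in I_3$ we have $sv_kt_k=sdv_k\le CH_3$. Finally, the sum of $1/x_k$ over the blocks is bounded, since $x_k\ge1$ and $x_k$ varies geometrically along each of the two families. This proves (S.16).

Choose the constant in (5) so that $\lambda\ge\|\eta\|_\infty$. Then (S.3) gives $|u^\bullet-\hat\Omega v^\bullet|\le|b-\Delta v^\bullet|$. Soft thresholding moves each coordinate by at most $\lambda$. Hence
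$$
\|u^\bullet-\Omega v^\bullet\|_2=o(1),\qquad|u^\bullet-\Omega v^\bullet|\le Qy+2\lambda . \tag{S.17}
$$

### S.3.3 The bias

In the main regime, (S.13)–(S.17) yield
$$
\begin{aligned}
|(\hat u-u)^{\mathrm T}z|&\le\|z\|_\infty\|Qy_{I_1}\|_1+\|z\|_1\big(\|Qy_{I_3}\|_\infty+2\lambda+\|u^\circ-\Omega v^\circ\|_\infty\big)\\
&\le CH(v)\sqrt{L/(nM)}=C\Lambda(v)/\sqrt n .
\end{aligned}
$$
Outside the main regime $\hat u=u^\circ$, and (S.13) and (S.14) bound the same quantity by $CsL/\sqrt{nM}\le C/(L\sqrt n)$. In both cases
$$
\|\hat u-u\|_2=o(1),\qquad|(\hat u-u)^{\mathrm T}\Sigma(\hat\theta-\theta^*)|\le C\{\Lambda(v)+L^{-1}\}/\sqrt n . \tag{S.18}
$$

### S.3.4 The expansion and the limit

Condition on the training fold. Since $E\{X(Y-X^{\mathrm T}\theta^*)\}=0$,
$$
v^{\mathrm T}\hat\theta+E\hat U-v^{\mathrm T}\theta^*=-(\hat u-u)^{\mathrm T}\Sigma(\hat\theta-\theta^*). \tag{S.19}
$$
The functions $\hat m$ and $m$ are bounded, so their $L_2$ convergence implies $L_8$ convergence. Hölder's inequality, (A1), (S.13) and (S.18) then give
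$$
\|\hat U-U\|_{L_4}+\|\hat G-G\|_{L_4}=o_p(1).
$$
The fourth moments of $U$ and $G$ are bounded.

By the conditional Chebyshev inequality, $(\mathbb E^*-E)(\hat U-U)$ and $(\mathbb E^*-\mathbb E)(\hat G-G)$ are $o_p(n^{-1/2})$. For the same reason, the empirical variances and covariance of $(\hat U,\hat G)$ differ from the population ones of $(U,G)$ by $o_p(1)$. In particular, $\hat c-c^*=o_p(1)$.

Since $(\mathbb E^*-\mathbb E)G=O_p(n^{-1/2})$, combining these facts with (S.18) and (S.19) and averaging the two folds proves (6).

The leading term of (6) is a sum of independent centered variables. Its variance multiplied by $n$ is
$$
\operatorname{Var}\Big(U-c^*\frac NMG\Big)+\frac{nN}{M^2}(c^*)^2\operatorname{Var}(G)=V .
$$
Moreover,
$$
V\ge\operatorname{Var}(U-c^*G)\ge E\operatorname{Var}(U\mid X)\ge v^{\mathrm T}\Omega v/C_0\ge C_0^{-2}.
$$
Lyapunov's theorem with fourth moments gives the normal limit when $\Lambda(v)\to0$. This proves Theorem 2.

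The convergence of the empirical moments gives $\hat V-V=o_p(1)$. The lower bound on $V$ and Slutsky's theorem then prove Proposition 1. ∎

## S.4 Some Technical Details

**Proof of (7).** By Cauchy–Schwarz,
$$
H_1\le d\Big\{\sum_{l\le k_-}\log(1+k_-/l)\Big\}^{1/2}\le Cd\sqrt{k_-}=Cs\sqrt L .
$$
Clearly $H_2\le s\sqrt L$. On $I_3$ we have $\tau_l\le\sqrt{Ll}/d$ and $v_l\le l^{-1/2}$, so $H_3\le s\sqrt L$.

For the second bound, use $\tau_l\le C\sqrt L$ and $v_l\le\|v\|_1/l$. These give $H_1+H_3\le Cd\sqrt L\,\|v\|_1$. They also give $\|v_{I_2}\|_2^2\le\|v\|_1^2/k_-$, so $H_2\le d\|v\|_1$. ∎

**Proof of (8).** For $l\le k'$ with $k'\in I_1$, we have $\tau_{k'}\le\tau_l\le\tau_{k'}+\sqrt{\log(k'/l)}$. Thus $\sum_{l\le k'}\tau_l\asymp k'\tau_{k'}$. There are three cases.

- If $k\in I_1$, then $H=H_1\asymp d\sqrt k\,\tau_k$.
- If $k\in I_2$, then $H_1\asymp s\sqrt{Lk_-/k}$ and $H_2=s\sqrt{L(k-\lfloor k_-\rfloor)/k}$. Hence $H\asymp s\sqrt L$.
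- If $k\in I_3$, then $H_3=sd\tau_k/\sqrt k$ and $H_2\le sd/\sqrt k$. The largest index $k'$ of $I_1$ satisfies $k'\le s$ and $\tau_{k'}\le C\tau_k$, so $H_1\le CH_3$.

In each case $H\asymp s\sqrt{L\log(1+x_k)/x_k}$, which is (8). ∎
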